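\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{cite,algorithm,algorithmic}
\newtheorem{definition}{\bf Definition}
\newtheorem{assumption}{\bf Assumption}
\newtheorem{theorem}{\bf Theorem}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{proposition}{\bf Proposition}
\newtheorem{corollary}{\bf Corollary}
\newcommand{\M}{\mathcal{M}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\grad}{\operatorname{grad}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\rms}{\operatorname{rms}}
\newcommand{\clip}{\operatorname{clip}}

\begin{document}

\title{The Optimal Rate of Decentralized Optimization on Compact Submanifolds with $N$-Bit Gradients}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study $n$ networked agents that minimize an average of smooth non-convex functions over a compact submanifold of $\R^{d\times r}$, when each evaluation of a local Riemannian gradient reveals only $N$ bits per entry. An $\mathcal{O}(1/K)$ rate has been stated for Quantized Riemannian Gradient Tracking (Q-RGT) in this setting, but that method has an error floor. We give a retraction-free tracking method that converges exactly for every $N\ge1$. After $K$ rounds of evaluations, its squared stationarity, consensus and feasibility errors are $\mathcal{O}(\chi/K)$, where $\chi=1+\log\log(dr)/(N+\log n)$. Doubling the number of agents is therefore worth one bit of precision, even when the local gradients are unrelated. We also prove a matching lower bound on high-dimensional spheres. It holds for all randomized algorithms with adaptively chosen entrywise quantizers and unlimited communication.
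\end{abstract}

\section{Introduction}

\IEEEPARstart{M}{any} estimation and learning tasks combine data held by separate agents with a geometric constraint on the unknown. Principal component analysis and training with orthogonal weights are standard examples. For a compact submanifold $\M\subset\R^{d\times r}$ and local objectives $f_1,\dots,f_n$, such tasks take the form
\begin{equation}
\min\ \frac1n\sum_{i=1}^n f_i(x_i)\quad\text{s.t.}\quad x_1=\cdots=x_n\in\M .
\label{problem}
\end{equation}

Chen et al.~\cite{qrgt} asked whether (\ref{problem}) can be solved from low-precision gradients. Their Q-RGT method rounds each entry of the local Riemannian gradient to $N$ bits after adding a random offset. Their main result \cite[Theorem 2]{qrgt} states the rate $\mathcal{O}(1/(\alpha K))$ for an unbiased quantizer and a step size $\alpha=\mathcal{O}(\gamma^2)$, where $\gamma$ is the spectral gap of the network.

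That result does not determine the cost of low precision. Its proof applies a Lipschitz bound to the quantized gradient, which is random and discontinuous, and the quantization variance never enters. If each agent's quantizer has variance $\nu^2$, the mean iterate of Q-RGT satisfies $\E\|\bar x_{k+1}-\bar x_k\|^2\ge\alpha^2\nu^2/n$ for all $k\geq1$. This agrees with the error floors in the experiments of \cite{qrgt}. What, then, is the best rate that $N$-bit gradients allow?

We show that the answer is $\chi/K$, where $D:=dr$, logarithms are in base two, and
\begin{equation}
\chi:=1+\frac{\log\log D}{N+\log n}.
\label{chi}
\end{equation}
Table~\ref{summary} places this among earlier results. The contributions are the following.

\begin{enumerate}
\item We introduce Cooperatively Quantized Riemannian Gradient Tracking (CQ-RGT), in which the agents search jointly for the magnitude of each gradient entry. No agent reads an exact gradient, or even its norm.
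\item We prove exact convergence at the rate $\mathcal{O}(\chi/K)$ for every $N\ge1$ (Theorem~\ref{upper}). Neither unbiasedness nor similarity of the $f_i$ is assumed, and the step size does not depend on the network.
\item We prove that no algorithm improves on $\chi/K$ on high-dimensional spheres (Theorem~\ref{lower}). In that regime, a dimension-free $\mathcal{O}(1/K)$ rate is possible if and only if $n2^N\ge(\log D)^{\Omega(1)}$.
\end{enumerate}

\begin{table}[t]
\caption{Rates for problem (\ref{problem}) after $K$ rounds of gradient evaluations.}
\centering
\renewcommand\arraystretch{1.2}
\begin{tabular}{cccc}
\hline
Method & Gradient & Operator & Rate\\
\hline
RGT \cite{rgt} & exact & retraction & $\mathcal{O}(1/K)$\\
PRGT \cite{prgt}, PRGC \cite{prgc} & exact & projection & $\mathcal{O}(1/K)$\\
RFGT \cite{rfgt}, RF-EXTRA \cite{rfextra} & exact & landing & $\mathcal{O}(1/K)$\\
Q-RGT \cite{qrgt} & $N$ bits & landing & $\mathcal{O}(1/K)$ stated\\
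\hline
CQ-RGT (Theorem \ref{upper}) & $N$ bits & landing & $\mathcal{O}(\chi/K)$\\
Any method (Theorem \ref{lower}) & $N$ bits & any & $\Omega(\chi/K)$\\
\hline
\end{tabular}
\label{summary}
\end{table}

\section{Related Works}

\subsection{Decentralized Optimization}

Refs.~\cite{next,quli} developed gradient tracking, which removes the bias caused by unequal local objectives. Ref.~\cite{scaman} used Chebyshev polynomials of the mixing matrix to reduce the network factor to $\gamma^{-1/2}$. We use both tools. Ref.~\cite{carmon} showed that $1/K$ is the optimal dimension-free rate with exact gradients, and our hard instance adapts its chain of hidden directions and its soft projection. Ref.~\cite{arjevani} showed that unbiased gradients of bounded variance allow only $1/\sqrt K$ in general. A faster rate must therefore use more about the quantizer than unbiasedness.

\subsection{Decentralized Optimization on Manifolds}

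Ref.~\cite{rgt} proved an $\mathcal{O}(1/K)$ rate for tracking with retractions on the Stiefel manifold, and Ref.~\cite{prgt} treated compact submanifolds by projections. Ref.~\cite{rfgt} replaced these operations with the landing field of \cite{landing}. Later work added an EXTRA recursion \cite{rfextra} and momentum \cite{momentum}. Refs.~\cite{prgc,eflanding} compressed the messages. In all of these methods each agent has its own gradient, or stochastic gradient, in full precision.

\subsection{Optimization with Quantized Gradients}

Ref.~\cite{qsgd} analyzed uniform stochastic rounding, whose relative variance can be of order $\sqrt D/2^N$. Ref.~\cite{natural} showed that geometrically spaced levels give constant relative variance with about $\log\log D$ bits per entry. Refs.~\cite{diana,ef21,magnusson} obtained exact convergence by quantizing the difference from a running reference. Our refresh step combines these last two ideas. Ref.~\cite{ratq} used fewer bits after a random rotation, which must be applied to the exact vector. For non-convex problems with one-bit messages, Ref.~\cite{unified} obtained the rates $K^{-1/2}$ and, after one uncompressed exchange, $K^{-2/3}$.

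The lower bounds of Ref.~\cite{huang} take the worst compressor in a class, whereas ours lets the algorithm design its quantizers. Our cooperative step draws on parallel search \cite{snir} and on localization followed by refinement in distributed mean estimation \cite{caiwei}. In those problems the processors share one unknown. Here each agent holds a different vector, and the vectors change from step to step. We know of no earlier upper or lower bound of the form (\ref{chi}).

\section{Preliminaries}

\subsection{Notations}

We identify $\R^{d\times r}$ with $\R^D$, where $D\ge2$. The symbol $\|\cdot\|$ denotes the Euclidean norm of a point and the operator norm of a linear map. For local quantities $z_1,\dots,z_n$ we write
\[
\bar z=\frac1n\sum_i z_i,\qquad \rms(z_i)=\Big(\frac1n\sum_i\|z_i\|^2\Big)^{1/2}.
\]
Let $f=\frac1n\sum_if_i$. The letters $c,C$ denote positive absolute constants that may change from line to line.

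\subsection{Consensus over Networks}

\begin{assumption}
\label{weight}
(Connectivity) The mixing matrix $W$ is symmetric, doubly stochastic and supported on a connected graph with $n\ge2$ nodes. Its second largest singular value is $\sigma_2\in(0,1)$, and $\gamma:=1-\sigma_2$.
\end{assumption}

Given $\sigma\in(0,1/2]$, let $t=\lceil\log(2/\sigma)/\sqrt\gamma\rceil$ and $\widetilde W=\mathsf T_t(W/\sigma_2)/\mathsf T_t(1/\sigma_2)$, where $\mathsf T_t$ is the Chebyshev polynomial. Multiplication by $\widetilde W$ takes $t$ exchanges with neighbors and preserves averages. Since $\mathsf T_t(1/\sigma_2)\ge(1+\sqrt\gamma)^t/2\ge1/\sigma$,
\begin{equation}
\|\widetilde W-\mathbf 1\mathbf 1^\top/n\|\le\sigma .
\label{mix}
\end{equation}

When $\sigma=n^{-2}$, the network can also compute counts and maxima exactly in $t$ exchanges. Applied to a vector of zeros and ones, $\widetilde W$ returns the mean at every node with error at most $\sigma\sqrt n/2<1/(2n)$, so rounding recovers the count. All entries of $\widetilde W$ are positive, so the graph has diameter at most $t$, and repeated local maxima give the global maximum.

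\subsection{Riemannian Optimization}

Let $p(x)$ be the point of $\M$ nearest to $x$. For $x\in\M$, the Riemannian gradient is $\grad f(x)=\mathcal P_{T_x\M}\nabla f(x)$. A landing method uses an extension $\Pi$ of the tangent projector and a field $\psi$ that measures infeasibility.

\begin{assumption}
\label{pair}
(Landing Pair) For some $\kappa\ge1$:
(a) $\Pi$ and $\psi$ are bounded by $\kappa$ and $\kappa$-Lipschitz on $\R^D$;
(b) $\Pi(x)=\mathcal P_{T_x\M}$ on $\M$, and $\Pi(x)=0$ if $\dist(x,\M)>1$;
(c) where $\dist(x,\M)<1/\kappa$, the map $p$ is $C^2$, its first two derivatives are bounded by $\kappa$, and $\|\psi(x)-(x-p(x))\|\le\kappa\dist(x,\M)^2$.
\end{assumption}

Every compact $C^3$ submanifold without boundary has such a pair. Indeed, $p$ is $C^2$ near $\M$ \cite{foote}, and one may multiply $\mathcal P_{T_{p(x)}\M}$ and $\frac12\nabla\dist(x,\M)^2=x-p(x)$ by a Lipschitz cutoff. Like the general landing field in \cite{qrgt}, this choice requires the gradient of the squared distance.

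On the Stiefel manifold, matrix products suffice. With $\phi(x)=\min\{1,(2-4\|x^\top x-I_r\|_F)_+\}$, take
\begin{equation}
\begin{aligned}
\Pi(x)y&=\phi(x)\big(y-\tfrac12x(x^\top y+y^\top x)\big),\\
\psi(x)&=\tfrac12\phi(x)\,x(x^\top x-I_r).
\end{aligned}
\label{stiefel}
\end{equation}
Here $\kappa$ is an absolute constant. To see this, write $x=p(x)(I_r+S)$ with $S$ symmetric. Near $\M$ we have $x-p(x)=p(x)S$ and $\psi(x)=p(x)(S+\frac32S^2+\frac12S^3)$. The derivative bounds follow from $\|yz\|_F\le\|y\|_{\rm op}\|z\|_F$ and the binomial series for $p(x)=x(x^\top x)^{-1/2}$.

\subsection{Lipschitz Assumption}

\begin{assumption}
\label{lipschitz}
(Smoothness) Each $\nabla f_i$ is $L_m$-Lipschitz on $\R^D$ and has norm at most $L_m$ on $\M$.
\end{assumption}

By compactness, the second condition only fixes the size of $L_m$. We set
\[
\lambda=32\kappa^2L_m,\qquad L_\Lambda=3\kappa\lambda,\qquad \delta=1/(8\kappa).
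\]
Let $g_i(x)=\Pi(x)\nabla f_i(x)$ and $g=\frac1n\sum_ig_i$. The landing field and our merit function are
\[
\Lambda=g+\lambda\psi,\qquad H(x)=f(p(x))+\frac\lambda2\dist(x,\M)^2 .
\]

\begin{proposition}
\label{geometry}
Each $g_i$ is bounded by $2\kappa L_m$ and is $3\kappa L_m$-Lipschitz. The gradient of $H$ is $L_\Lambda$-Lipschitz along segments in $\{\dist(\cdot,\M)<1/\kappa\}$. If $\dist(x,\M)\le\delta$ and $v(x):=\grad f(p(x))+\lambda(x-p(x))$, then
\[
\|\Lambda(x)-v(x)\|\le\frac{\|v(x)\|}{4},\quad
\|\nabla H(x)-v(x)\|\le\frac{\|v(x)\|}{32}.
\]
\end{proposition}
\begin{proof}
Where $\Pi(x)\ne0$ we have $\|\nabla f_i(x)\|\le2L_m$. This bounds $g_i$. For such $x$ and any $y$, the identity
\[
\begin{aligned}
g_i(x)-g_i(y)={}&(\Pi(x)-\Pi(y))\nabla f_i(x)\\
&+\Pi(y)(\nabla f_i(x)-\nabla f_i(y))
\end{aligned}
\]
gives the Lipschitz constant. Put $p=p(x)$ and $u=x-p$. Then $\nabla H(x)=\mathrm Dp(x)^\top\nabla f(p)+\lambda u$, which has Lipschitz constant at most $(\kappa+\kappa^2)L_m+(1+\kappa)\lambda\le L_\Lambda$.

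The two terms of $v(x)$ are orthogonal, so $\lambda\|u\|\le\|v(x)\|$. Since $g(p)=\grad f(p)$,
\[
\|\Lambda(x)-v(x)\|\le3\kappa L_m\|u\|+\lambda\kappa\|u\|^2\le\lambda\|u\|/4 .
\]
The derivative of the nearest-point map at $p$ is $\mathcal P_{T_p\M}$. Hence $\|\nabla H(x)-v(x)\|\le\kappa L_m\|u\|\le\lambda\|u\|/32$.
\end{proof}

\subsection{Quantized Gradients}

\begin{definition}
\label{oracle}
($N$-Bit Evaluation) Agent $i$ chooses a point $x$ and at most $2^N-1$ thresholds for each entry. For every threshold, it learns whether that entry of $g_i(x)$ is at least the threshold. In a round, all agents make one such evaluation simultaneously.
\end{definition}

Fixed-point and floating-point rounding, with or without an added offset, are of this form. For $N=1$ the agent sees only the signs of the gradient plus an offset. This is the only access to $f_i$ that our method has. As in \cite{qrgt}, the offsets, iterates and tracking variables are real, and the last two are exchanged without rounding.

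\section{Cooperatively Quantized Riemannian Gradient Tracking}

\subsection{The Algorithm}

Each agent keeps a reference $h_i$ and a radius $\rho_i>0$ such that the residual $w_i:=g_i(x_i)-h_i$ satisfies
\begin{equation}
\|w_i\|\le\rho_i .
\label{certificate}
\end{equation}
By shifting its thresholds by $h_i$, the agent can compare each entry $w_{i,a}$ with numbers of its choice. Let $M=\lceil\log(4\sqrt D)\rceil$. Then $2M+1\le8\log D$.

\emph{Refresh step.} The points $\pm2^{-l}\rho_i$, $1\le l\le M$, cut $[-\rho_i,\rho_i]$ into $2M+1$ cells. The agent locates every entry of $w_i$ by $2^N$-ary search. It decodes the central cell as $0$, and the cell between $\pm2^{-l}\rho_i$ and $\pm2^{1-l}\rho_i$ as $\pm\frac432^{-l}\rho_i$. It adds the decoded vector to $h_i$ and halves $\rho_i$.

A refresh costs about $(\log\log D)/N$ rounds whatever the size of the network. Large networks will refresh rarely and use the following cheaper step in between. It estimates the mean residual accurately, although its estimate of each individual residual may be poor.

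\emph{Cooperative step.} Suppose $n\ge16$, and let $B=\lfloor n^{1/4}\rfloor$. Define $R_l=2^{l-M}\max_i\rho_i$ for integers $l\ge0$. We describe one entry $a$; all entries are processed in parallel. Agent $i$ is \emph{outside} level $l$ if $w_{i,a}\notin[-R_l,R_l)$, which it can test in two rounds. A level is \emph{crowded} if more than $\sqrt n$ agents are outside it.

Let $\ell=\lceil\log(M+2)/\log B\rceil$ and start from $(l_-,l_+)=(-1,B^\ell-1)$. Perform the following trial $2\ell$ times, idling once $l_+-l_-=1$.
\begin{enumerate}
\item Put $l_j=l_-+j(l_+-l_-)/B$ for $0\le j\le B$. Each agent draws $j$ uniformly from $\{1,\dots,B-1\}$ and tests level $l_j$. Let $j^*$ be the largest index drawn by an agent that finds itself outside, or $0$ if there is no such agent.
\item All agents test level $l_{j^*+1}$. If it is not crowded, the trial succeeds and $(l_-,l_+)$ becomes $(l_{j^*},l_{j^*+1})$. Otherwise the pair is unchanged.
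\end{enumerate}
Finally let $R=R_{l_-+1}$. Agent $i$ draws $U$ uniformly from $(0,R)$ and uses two more rounds to form
\begin{equation}
q_{i,a}=R\big(\mathbf 1\{w_{i,a}\ge U\}-\mathbf 1\{w_{i,a}<-U\}\big).
\label{estimator}
\end{equation}
All draws are independent. The step takes $8\ell+2$ rounds, and each trial needs one maximum and one count per entry.

Algorithm~\ref{alg} has two modes. The \emph{local mode} uses $B=1$, $\sigma=1/2$ and $q_i=0$; it is deterministic. The \emph{cooperative mode} uses $B=\lfloor n^{1/4}\rfloor$, $\sigma=n^{-2}$ and (\ref{estimator}). The map $\clip$ is the projection onto the ball of radius $2\kappa L_m$ about the origin.

\begin{algorithm}[htbp]
\caption{CQ-RGT (at every agent $i$)}
\label{alg}
\begin{algorithmic}[1]
\REQUIRE $x_0\in\M$, a step size $\alpha$, and $\rho_0>0$ with $\rho_0\ge\max_i\|\grad f_i(x_0)\|$ (for example $\rho_0=L_m$).
\STATE $x_{i,0}=x_0$, $h_i=0$, $\rho_i=\rho_0$, $s_{i,-1}=\Gamma_{i,-1}=0$
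\FOR{$k=0,1,\dots$}
\STATE If $k$ is a positive multiple of $B$, refresh at $x_{i,k}$
\STATE Obtain $q_i$ at $x_{i,k}$ and set $\Gamma_{i,k}=h_i+q_i$
\STATE $s_{i,k}=\sum_j\widetilde W_{ij}(s_{j,k-1}+\Gamma_{j,k}-\Gamma_{j,k-1})$
\STATE $d_{i,k}=\clip(s_{i,k})+\lambda\psi(x_{i,k})$
\STATE $x_{i,k+1}=\sum_j\widetilde W_{ij}x_{j,k}-\alpha d_{i,k}$
\STATE $\rho_i\leftarrow\rho_i+L_\Lambda\|x_{i,k+1}-x_{i,k}\|$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Technical Lemmas}

In the rest of this section, Assumptions~\ref{weight}--\ref{lipschitz} hold and
\begin{equation}
0<\alpha\le\frac1{1000\kappa^2L_\Lambda}.
\label{step}
\end{equation}

\begin{lemma}
\label{refresh}
A refresh takes $\lceil\log(2M+1)/N\rceil$ rounds, and (\ref{certificate}) holds at every evaluation.
\end{lemma}
\begin{proof}
The count is that of $2^N$-ary search. Outside the central cell, the decoding error is at most $|w_{i,a}|/3$. Inside it, the error is at most $\rho_i/(4\sqrt D)$. The new residual thus has squared norm at most $\rho_i^2/9+\rho_i^2/16\le(\rho_i/2)^2$. Condition (\ref{certificate}) holds initially, and line 8 preserves it because $g_i$ is $L_\Lambda$-Lipschitz.
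\end{proof}

Let $\varrho_k$ be the value of $\rms(\rho_i)$ at line 4 of iteration $k$. The individual and mean quantization errors are
\[
\begin{aligned}
e_k&=\rms\big(\Gamma_{i,k}-g_i(x_{i,k})\big),\\
\hat e_k&=\Big\|\frac1n\sum_i\big(\Gamma_{i,k}-g_i(x_{i,k})\big)\Big\| .
\end{aligned}
\]
The next lemma shows that cooperation makes the mean error $B$ times smaller than the radius.

\begin{lemma}
\label{coop}
In both modes, conditionally on the history before line 4 of iteration $k$,
\[
\E\hat e_k^2\le9\varrho_k^2/B^2,\qquad \sigma^2\E e_k^2\le9\varrho_k^2/B^2 .
\]
\end{lemma}
\begin{proof}
In the local mode, $\hat e_k\le e_k\le\varrho_k$. Consider the cooperative mode. Fix an entry $a$ and let $\omega_a=\rms(w_{i,a})$, so that $\sum_a\omega_a^2\le\varrho_k^2$.

The search maintains two properties. First, either $l_-=-1$ or some agent is outside level $l_-$. Second, $l_+$ is not crowded; this holds initially because $B^\ell-1\ge M+1$. By the first property, the final range $R=R(a)$ always satisfies
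\[
R(a)\le R_0+2\max_i|w_{i,a}|\le\frac{\sqrt n\,\varrho_k}{4\sqrt D}+2\sqrt n\,\omega_a .
\]
The Cauchy--Schwarz inequality then gives
\begin{equation}
\sum_aR(a)\,\omega_a\le\tfrac94\sqrt n\,\varrho_k^2 .
\label{range}
\end{equation}

Next we bound the fraction $\varphi_a$ of agents outside the final level. Every level below a crowded level is crowded. If none of $l_1,\dots,l_{B-1}$ is crowded, a trial succeeds. Otherwise let $l_j$ be the highest crowded one. The trial succeeds if any agent outside $l_j$ draws $j$, since then $j^*\ge j$. Its conditional probability of failure is therefore at most
\[
(1-1/B)^{\sqrt n}\le\pi_0:=\exp(-n^{1/4}).
\]
After $\ell$ successes we have $l_-+1=l_+$, and hence $\varphi_a\le n^{-1/2}$. The probability of at least $\ell$ failures in $2\ell$ trials is at most $\binom{2\ell}{\ell}\pi_0^\ell\le(4\pi_0)^\ell\le4\pi_0$. Using $y^2\exp(-y)\le3/4$ for $y\ge0$, we obtain
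\begin{equation}
\E\varphi_a\le n^{-1/2}+4\pi_0\le4n^{-1/2}.
\label{fraction}
\end{equation}

Now condition on the search. The variables $q_{i,a}$ are independent, $\E q_{i,a}$ is $w_{i,a}$ truncated to $[-R,R]$, and $\E q_{i,a}^2\le R|w_{i,a}|$. Their average has variance at most $R\omega_a/n$. By Cauchy--Schwarz, its bias as an estimate of $\frac1n\sum_iw_{i,a}$ is at most $\sqrt{\varphi_a}\,\omega_a$. Summing over $a$ and using (\ref{range}) and (\ref{fraction}),
\[
\E\hat e_k^2\le(\tfrac94+4)\varrho_k^2/\sqrt n\le9\varrho_k^2/B^2 .
\]
Moreover, (\ref{range}) gives $\E\rms(q_i)^2\le\frac94\sqrt n\varrho_k^2$. Thus $(\E e_k^2)^{1/2}\le(\frac32n^{1/4}+1)\varrho_k$, and the second claim follows from $\sigma=n^{-2}$.
\end{proof}

Write
\[
\begin{aligned}
X_k&=\rms(x_{i,k}-\bar x_k),& S_k&=\rms(s_{i,k}-\bar s_k),\\
Y_k&=\rms(d_{i,k}-\Lambda(\bar x_k)),& Z_k&=\rms(x_{i,k+1}-x_{i,k}).
\end{aligned}
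\]
Clipping keeps the mean iterate near $\M$ for every outcome of the quantizer.

\begin{lemma}
\label{tube}
For all $k$, $\dist(\bar x_k,\M)\le\delta$.
\end{lemma}
\begin{proof}
We have $\|d_{i,k}\|\le L_\Lambda$, so (\ref{mix}) gives $X_{k+1}\le X_k/2+\alpha L_\Lambda$. Hence $X_k\le2\alpha L_\Lambda$. Suppose that $u=\bar x_k-p(\bar x_k)$ has norm at most $\delta$. Then
\[
\begin{aligned}
\|\bar d_k-\lambda u\|&\le2\kappa L_m+\lambda\kappa X_k+\lambda\kappa\delta^2\\
&\le\frac\lambda\kappa\Big(\frac1{16}+\frac1{500}+\frac1{64}\Big)\le\lambda\delta .
\end{aligned}
\]
Since $\bar x_{k+1}=\bar x_k-\alpha\bar d_k$, its distance from $\M$ is at most $\|u-\alpha\bar d_k\|\le(1-\alpha\lambda)\delta+\alpha\lambda\delta=\delta$.
\end{proof}

We may therefore define $p_k=p(\bar x_k)$ and $b_k=\|v(\bar x_k)\|$. Fix a number $I$ of iterations, and for a random sequence put $[X]=(\sum_{k<I}\E X_k^2)^{1/2}$. All such norms below are finite.

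\begin{lemma}
\label{gain}
We have $[X]\le2\alpha[Y]$ and $[Y]\le36\rho_0+[b]/20$.
\end{lemma}
\begin{proof}
By (\ref{mix}) and Proposition~\ref{geometry},
\[
X_{k+1}\le\tfrac12X_k+\alpha Y_k,\qquad Z_k\le\tfrac32X_k+\alpha(Y_k+\tfrac54b_k).
\]
As $X_0=0$, Minkowski's inequality yields
\begin{equation}
[X]\le2\alpha[Y],\qquad [Z]\le4\alpha[Y]+\tfrac54\alpha[b].
\label{XZ}
\end{equation}
The radii are halved once every $B$ iterations, so
\[
\varrho_k\le2^{-\lfloor k/B\rfloor}\rho_0+L_\Lambda\sum_{j<k}2^{-\lfloor(k-j)/B\rfloor}Z_j .
\]
Put $z=\rho_0+L_\Lambda[Z]$. Since $\sum_{l\ge0}2^{-\lfloor l/B\rfloor}=2B$, we get $[\varrho]\le2Bz$. Lemma~\ref{coop} cancels the factor $B$:
\begin{equation}
[\hat e]\le6z,\qquad\sigma[e]\le6z .
\label{errors}
\end{equation}

Line 5 gives $S_0\le\sigma(\rho_0+e_0)$ and, for $k\ge1$,
\[
S_k\le\sigma(S_{k-1}+L_\Lambda Z_{k-1}+e_k+e_{k-1}).
\]
Hence $[S]\le\frac12[S]+\frac12z+2\sigma[e]$, which implies $[S]\le25z$. Line 5 also gives $\bar s_k=\bar\Gamma_k$. The map $\clip$ is nonexpansive and fixes $g(\bar x_k)$, so
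\[
Y_k\le S_k+\hat e_k+(3\kappa L_m+\lambda\kappa)X_k\le S_k+\hat e_k+L_\Lambda X_k .
\]
Combining this with (\ref{XZ}) and (\ref{errors}),
\[
[Y]\le31\rho_0+\alpha L_\Lambda\big(126[Y]+39[b]\big).
\]
The claim follows from $\alpha L_\Lambda\le1/1000$.
\end{proof}

\subsection{Convergence Analysis}

\begin{lemma}
\label{descent}
For all $k$, $H(\bar x_{k+1})\le H(\bar x_k)-\frac\alpha3b_k^2+\alpha Y_k^2$.
\end{lemma}
\begin{proof}
The step has length at most $\alpha L_\Lambda$, so by Lemma~\ref{tube} it stays where Proposition~\ref{geometry} applies. Smoothness and $\alpha L_\Lambda\le1$ give
\[
\begin{aligned}
H(\bar x_{k+1})-H(\bar x_k)
&\le-\tfrac\alpha2\|\nabla H(\bar x_k)\|^2+\tfrac\alpha2\|\nabla H(\bar x_k)-\bar d_k\|^2\\
&\le-\tfrac\alpha2\big(\tfrac{31}{32}b_k\big)^2+\tfrac\alpha2\big(\tfrac9{32}b_k+Y_k\big)^2 .
\end{aligned}
\]
Now use $(y+y')^2\le2y^2+2y'^2$.
\end{proof}

We measure stationarity, consensus and feasibility together by
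\[
\mathcal G_k=\|\grad f(p_k)\|^2+\frac{L_m^2}{n}\sum_i\|x_{i,k}-p_k\|^2 .
\]
By Proposition~\ref{geometry}, $\|g(\bar x_k)\|^2\le18\kappa^2\mathcal G_k$. Thus $\mathcal G_k$ also controls the gradient at the mean iterate, which is the quantity studied in \cite{qrgt}.

\begin{theorem}
\label{upper}
Let Assumptions~\ref{weight}--\ref{lipschitz} and (\ref{step}) hold, let $N\ge1$, and put $\Delta=f(x_0)-\min_\M f$. In either mode,
\begin{equation}
\sum_{k=0}^\infty\E\,\mathcal G_k\le C\Big(\frac\Delta\alpha+\rho_0^2\Big),
\label{sum}
\end{equation}
so $\mathcal G_k\to0$ almost surely. Use the cooperative mode if $n\ge16^N$ and the local mode otherwise. If $k(K)$ iterations are completed within $K$ rounds of $N$-bit evaluations, then
\begin{equation}
\E\min_{0\le k\le k(K)}\mathcal G_k\le\frac{C\chi}{K}\Big(\frac\Delta\alpha+\rho_0^2\Big).
\label{rate}
\end{equation}
The same bound holds for an iterate drawn uniformly from this range.
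\end{theorem}
\begin{proof}
We have $H(x_0)=f(x_0)$ and $H\ge\min_\M f$. Summing Lemma~\ref{descent} gives $[b]^2\le3\Delta/\alpha+3[Y]^2$. With Lemma~\ref{gain}, this yields
\[
[b]\le2\sqrt{\Delta/\alpha}+70\rho_0 .
\]
Since $\rms(x_{i,k}-p_k)^2=\|\bar x_k-p_k\|^2+X_k^2$, we have $\mathcal G_k\le b_k^2+\lambda^2X_k^2$. Also $\lambda[X]\le[Y]\le36\rho_0+[b]/20$. Letting $I\to\infty$ proves (\ref{sum}).

It remains to count rounds. If $n<16^N$, then $N+\log n<5N$, and an iteration takes at most $\lceil(3+\log\log D)/N\rceil\le C\chi$ rounds. If $n\ge16^N$, then $N+\log n\le\frac54\log n$ and $B\ge\log B\ge\frac18\log n$. The first $k$ iterations contain at most $k/B$ refreshes, so they take at most
\[
k(8\ell+2)+\frac kB(4+\log\log D)\le C\chi k
\]
rounds. In both cases $k(K)+1\ge K/(C\chi)$. Dividing (\ref{sum}) by $k(K)+1$ proves the remaining claims.
\end{proof}

The cooperative mode uses $\mathcal{O}(\gamma^{-1/2}\log n)$ exchanges per round. The local mode uses only $2\lceil2/\sqrt\gamma\rceil$ exchanges per iteration. Together with (\ref{sum}), this replaces the network factor $\gamma^{-2}$ of \cite{qrgt} by $\gamma^{-1/2}$.

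\begin{corollary}
Run the local mode on any network with equality in (\ref{step}). Count each evaluation round and each exchange as one time step. After $K$ time steps, deterministically,
\[
\min_k\mathcal G_k\le C\Big(\frac1{\sqrt\gamma}+\frac{\log\log D}{N}\Big)\frac{\kappa^5L_m\Delta+\rho_0^2}{K}.
\]
\end{corollary}

\section{Optimality of the Rate}

In this section $\M$ is the unit sphere of $\R^D$, that is, the Stiefel manifold with $r=1$. We allow a much wider class of methods than Algorithm~\ref{alg}.
\begin{itemize}
\item The points and thresholds of a round may depend on a shared random seed and on all answers from earlier rounds. Thus communication is free, and queries may be infeasible.
\item The quantized vector may be any $a_1\nabla f_i(x)+a_2x$, with scalars depending on $x$ and $f_i$. This covers the Euclidean gradient, the vector $g_i(x)$ from (\ref{stiefel}), and the landing field.
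\item The method receives up to $D^{1/3}$ bits of side information that depend arbitrarily on the objectives and the seed. In the range considered below, this pays for a floating-point scale factor and function value at every evaluation.
\item After $K$ rounds it outputs up to $D$ points of $\M$.
\end{itemize}

\begin{theorem}
\label{lower}
There are absolute constants $c,D_0>0$ with the following property. Let $D\ge D_0$, $n2^N\le D^{1/10}$ and $1\le K\le D^{1/10}$. For every method as above there are objectives satisfying Assumption~\ref{lipschitz} such that, with probability at least $1/2$, every output $x$ satisfies
\[
\|\grad f(x)\|^2\ge cL_m^2\min\{1,\chi/K\}.
\]
\end{theorem}

We first construct a random direction that takes many rounds to learn. We then force the method to learn many such directions one after another.

\subsection{A Direction That Resists Quantization}

Let $\xi\in\R^{D'}$ have independent entries. Each equals $2^l$ with probability $4^{-l}$ for $l=1,\dots,m$, and equals $0$ otherwise. Every one of the $m$ scales contributes equally to $\E\|\xi\|^2=mD'$.

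\begin{lemma}
\label{hidden}
In each of $\tau$ rounds, an observer chooses for each entry a partition of its possible values into at most $Q$ parts, and learns which part contains the entry. The choices may depend on all earlier rounds. The observer then names a vector $e$ with $\|e\|\le1$. If $Q^\tau\le J$, then
\[
\Prob\big(\langle\xi,e\rangle>\sqrt{32JD'}\big)\le\exp(-16\cdot4^{-m}D').
\]
\end{lemma}
\begin{proof}
Let $s=4^{-m}$. For a set $E$ of values and an integer $j\ge1$, define
\[
V_j(E)=\sup_v\ \E\Big[\mathbf 1\{\xi_1\in E\}\exp\big(s(2\xi_1v(\xi_1)-v(\xi_1)^2)\big)\Big],
\]
where $v$ ranges over real functions on $E$ with at most $j$ values. For a fixed number $v>0$,
\[
\E(2\xi_1v-v^2)_+\le2v\sum_{l:\,2^l>v/2}2^{-l}\le8 ,
\]
and the left side vanishes for $v\le0$. Also $s(2\xi_1v-v^2)\le s\xi_1^2\le1$, and $\exp(y)\le1+2y_+$ for $y\le1$. Hence $V_j(E)\le1+16sj$.

If $E$ is split into at most $Q$ parts $E'$, then $\sum_{E'}V_j(E')\le V_{Qj}(E)$, because functions on the parts can be joined. The vectors $\xi$ consistent with a given history form a product set $\prod_aE_a$. Let $v\in\R^{D'}$ be any function of the final history. We claim that, for a history with $i$ rounds remaining,
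\[
\E\Big[\mathbf 1\{\text{history}\}\exp\big(s(2\langle\xi,v\rangle-\|v\|^2)\big)\Big]\le\prod_aV_{Q^i}(E_a).
\]
For $i=0$ this follows from independence. For larger $i$, sum the bound for $i-1$ over the next answers. The sum factorizes over the entries, and the splitting inequality applies to each factor.

At the empty history, the expectation is therefore at most $\exp(16sJD')$. Take $v=\sqrt{32JD'}\,e$. On the event in the lemma, $2\langle\xi,v\rangle-\|v\|^2>32JD'$. Markov's inequality and $J\ge1$ finish the proof.
\end{proof}

\subsection{A Chain on the Sphere}

Given $T\ge1$, let $D'=\lfloor(D-1)/T\rfloor$. Write $x=(\zeta,z)$, where $\zeta\in\R$ and $z$ consists of blocks $z_1,\dots,z_T\in\R^{D'}$ and any leftover entries. Let $u_1,\dots,u_T\in\R^{D'}$ satisfy
\begin{equation}
1/2\le\|u_j\|^2\le1 .
\label{typical}
\end{equation}
Put $\theta=1/100$. Fix a smooth nondecreasing function $\vartheta$ that vanishes on $(-\infty,\theta/2]$, equals $1$ on $[\theta,\infty)$, and has $\vartheta'\le4/\theta$. Fix a smooth compactly supported function $\varsigma$ with $\varsigma(\zeta)=\zeta$ on $[-1,1]$. With $\eta=c_0/\sqrt T$ and $y_0=1$, define
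\begin{equation}
\begin{gathered}
w_j=\frac{z_j}\eta,\qquad r_j=\sqrt{1+\|w_j\|^2},\qquad y_j=\frac{\langle u_j,w_j\rangle}{r_j},\\
\Phi(z)=1+\eta^2\sum_{j=1}^T\vartheta(y_{j-1})(1+y_j),\\
f_1(x)=\cdots=f_n(x)=c_1L_m\,\varsigma(\zeta)\,\Phi(z).
\end{gathered}
\label{instance}
\end{equation}
Normalizing each block separately prevents a long step from compensating for a poor estimate of $u_j$. The factor $\varsigma(\zeta)$ makes maxima as hard to find as minima.

\begin{lemma}
\label{chain}
For suitable absolute constants $c_0,c_1\in(0,1)$:
(a) Assumption~\ref{lipschitz} holds;
(b) block $j$ of $\nabla f(x)$ has the form $Au_j+A'z_j$ with scalars $A,A'$, and $A=0$ if $y_{j-1},y_j\le\theta/2$;
(c) if $x\in\M$ and $y_T\le\theta$, then $\|\grad f(x)\|^2\ge cL_m^2/T$.
\end{lemma}
\begin{proof}
Note that $|y_j|\le1$. The derivative of the sum in (\ref{instance}) with respect to $y_j$ is
\[
\beta_j=\vartheta(y_{j-1})+\vartheta'(y_j)(1+y_{j+1})\in[0,1+8/\theta],
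\]
where the second term is absent for $j=T$. Thus
\[
\nabla_{z_j}\Phi=\eta\beta_j\big(u_j/r_j-y_jw_j/r_j^2\big),
\]
which proves (b).

The Hessian of that sum in $y$ is tridiagonal with bounded entries. Each $y_j$ depends on $w_j$ alone and has bounded first and second derivatives. Hence $\|\nabla^2\Phi\|\le C$, $\|\nabla\Phi\|\le Cc_0$ and $1\le\Phi\le1+2c_0^2$. Choose $c_0$ so that $\Phi\le1.05$ and $\|\nabla\Phi\|\le0.05$. Then (a) holds for small $c_1$.

For (c), let $\mu=\Phi+\langle z,\nabla\Phi\rangle\in[0.9,1.1]$. On the sphere,
\[
\grad f(x)=c_1L_m\big(\Phi-\mu\zeta^2,\ \zeta(\nabla\Phi-\mu z)\big).
\]
If $|\zeta|\le1/2$, then $\Phi-\mu\zeta^2\ge1/2$ and we are done. Otherwise let $j$ be the first index with $y_j\le\theta$. Then $\beta_j\ge1$ and $\beta_jy_j\le9$. Block $j$ of $\nabla\Phi-\mu z$ equals $\eta F$, where
\[
F=\beta_j\big(u_j/r_j-y_jw_j/r_j^2\big)-\mu w_j .
\]
If $\|w_j\|\ge2$, then
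\[
\langle F,w_j\rangle=\beta_jy_j/r_j^2-\mu\|w_j\|^2\le-0.45\|w_j\|^2,
\]
so $\|F\|\ge0.9$. If $\|w_j\|<2$, then $r_j\le\sqrt5$. Since $\|u_j\|^2-y_j^2\ge\|u_j\|^2/r_j^2$,
\[
\begin{aligned}
\langle F,u_j\rangle&=\frac{\beta_j}{r_j}\big(\|u_j\|^2-y_j^2\big)-\mu y_jr_j\\
&\ge\frac1{2\cdot5^{3/2}}-1.1\sqrt5\,\theta\ge\frac1{50}.
\end{aligned}
\]
In both cases $\|\grad f(x)\|\ge c_1L_m\eta/100$.
\end{proof}

\subsection{Proof of Theorem \ref{lower}}

\begin{proof}
Throughout, $D$ is sufficiently large. Set
\[
m=\lfloor\tfrac15\log D\rfloor,\qquad J=\theta^2m/96\ge1,\qquad Q=n2^N .
\]
Let $\tau\ge0$ be the largest integer with $Q^\tau\le J$. Since $\log J\ge\frac12\log\log D$, we have $\tau+1\ge\chi/3$. Take $T=\lfloor K/(\tau+1)\rfloor+1$. Then $T\le2D^{1/10}$ and $4^{-m}D'\ge\sqrt D/3$.

Let $u_1,\dots,u_T$ be independent copies of $\sqrt{3/(4mD')}\,\xi$. The variance of $\|\xi\|^2$ is at most $4^mmD'$. By Chebyshev's inequality, (\ref{typical}) fails for some $j$ with probability at most $9T4^m/(mD')\le1/2$.

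\emph{Step 1: separating the entries.} Fix the seed. By Lemma~\ref{chain}(b), each block of a quantized vector has the form $Au_j+A'z_j$. The entry $\zeta$ and the leftover entries form two more blocks of this kind, with known vectors $1$ and $0$ in place of $u_j$. The scalars $A,A'$ depend on many hidden entries, so Lemma~\ref{hidden} does not yet apply. We remove this dependence by enumeration.

Fix one evaluation and one block. Consider all inequalities $A\upsilon+A'x_a\ge\iota$, where $a$ is an entry of the block, $\upsilon$ is a possible value of the hidden entry, and $\iota$ is a threshold chosen for $a$. There are at most $P=D(m+1)2^N$ of them. An arrangement of $P$ lines has at most $2P^2+1$ faces. The inequalities therefore have at most that many truth patterns as $(A,A')$ ranges over $\R^2$.

A \emph{label} consists of a flag stating whether $A=0$, and an index into the lexicographic list of patterns compatible with that flag. At most $D^3$ labels are needed. A \emph{script} consists of a side-information string and one label for every round, agent and block. The number of scripts is at most
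\[
2^{D^{1/3}+1}D^{3Kn(T+2)}\le\exp(CD^{1/3}).
\]

For a fixed script and any $(u_j)$, define a simulated run in which each comparison is answered from the labeled pattern and the actual hidden entry. Indices out of range select the first pattern, and the method is extended arbitrarily to histories that cannot really occur. When (\ref{typical}) holds, the real run on (\ref{instance}) coincides with the simulated run for some script, by induction on the rounds.

\emph{Step 2: each direction takes time.} Fix a script. Let $k_j$ be the first round in which some flag for block $j$ states $A\ne0$, with $k_j=\infty$ if there is none. This number depends only on the script. Regard the outputs as query points of round $K+1$.

Condition on all hidden vectors except $u_j$. Before round $k_j$, the simulated answers do not depend on $u_j$. In any later round, each entry of $u_j$ undergoes at most $n(2^N-1)$ comparisons. Each is monotone in that entry, so together they split its values into at most $Q$ parts. The answers for other blocks are determined by the history.

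A query point of a round $k\le k_j+\tau$ is thus produced by an observer as in Lemma~\ref{hidden}. Take $e=w_j/r_j$. The event $y_j>\theta/2$ is the event $\langle\xi,e\rangle>\sqrt{32JD'}$, so its probability is at most $\exp(-\sqrt D)$.

There are at most $T(Kn+D)\le D^2$ pairs of a block and a query point. By a union bound over these pairs and all scripts, with probability at least $3/4$ every simulated run satisfies
\begin{equation}
y_j\le\theta/2\ \text{ at all query points of rounds }k\le k_j+\tau
\label{good}
\end{equation}
for all $j$. This holds for each seed. Since (\ref{typical}) has probability at least $1/2$, averaging gives one choice of $(u_j)$ satisfying (\ref{typical}) for which (\ref{good}) holds with probability at least $1/2$ over the seed.

\emph{Step 3: the delays add up.} Consider the real run on this instance when (\ref{good}) holds. If $k_{j+1}<\infty$, Lemma~\ref{chain}(b) shows that some query of round $k_{j+1}$ has $y_j>\theta/2$ or $y_{j+1}>\theta/2$. The second case contradicts (\ref{good}), and the first forces $k_{j+1}\ge k_j+\tau+1$. Since $k_1\ge1$,
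\[
k_T+\tau\ge T(\tau+1)\ge K+1 .
\]
Every output therefore has $y_T\le\theta/2$. By Lemma~\ref{chain}(c), its squared Riemannian gradient norm is at least $cL_m^2/T$. Finally, $T\le1+3K/\chi$.
\end{proof}

On the sphere, $\kappa$ is absolute, $\Delta\le\pi L_m$ and $\|\grad f\|\le L_m$. Applying Theorem~\ref{upper} with the points $p_k$ as outputs gives the matching upper bound.

\begin{corollary}
In the range of Theorem~\ref{lower}, on every connected network, the minimax expected value of the smallest $\|\grad f\|^2$ among the outputs is
\[
\Theta\Big(L_m^2\min\Big\{1,\ \frac1K\Big(1+\frac{\log\log D}{N+\log n}\Big)\Big\}\Big),
\]
with absolute constants.
\end{corollary}

\section{Conclusion}

We have shown that $N$-bit Riemannian gradients suffice for exact decentralized optimization on compact submanifolds at the rate $\mathcal{O}(\chi/K)$, for every $N\ge1$. On high-dimensional spheres this is optimal jointly in $K$, $N$, $n$ and $D$, and the bit-width and network size enter only through $n2^N$. The results are theoretical, and the constants, especially $D_0$, are large. The lower bound concerns $K\le D^{1/10}$ and does not address a fixed manifold as $K\to\infty$.

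\end{document}
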